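\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Proximal Inference for Indirect Effects without Completeness or Bridge Assumptions When the Proxy and the Mediator Are Replicated}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal methods identify the population intervention indirect effect under unmeasured confounding of the mediator, provided that the proxies are complete for the confounder and that bridge functions exist. In the usual design, completeness can fail without leaving any trace in the data. This paper shows that both conditions can be dropped when one proxy and the mediator are each drawn a second time from the same mechanism, independently of the first draws and the outcome given the confounder and the exposure. The covariance between the two copies of a residual then bounds the bias of proximal weighting. This yields a confidence interval with finite-sample coverage for an arbitrary confounder and an arbitrarily poor proxy. We assume a bounded outcome, latent positivity with a known overlap bound, and a mediator that is finite-valued or has a dose-response curve of known smoothness. Whenever the proxy happens to be complete, the effect is point identified, and the interval built from rich enough kernels shrinks to it, even if no bridge function exists. The expected length is $O(n^{-s/4})$, adaptively in an index $s\in(0,1]$ that measures how well bridge functions can be approximated. For a binary mediator, this rate is optimal among uniformly valid intervals, and neither replicate can be omitted. We also treat the effect of fixing the mediator, which includes the ordinary average causal effect of a replicated treatment. If the proxy does not affect the outcome directly, this effect requires no overlap bound, and the rate improves to $n^{-s/2}$, again optimal for a binary mediator.
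\end{abstract}

\section{Introduction}

For an exposure that is harmful or cannot be manipulated, two natural mediation estimands are the population intervention indirect effect (PIIE) \citep{fulcher2020} and the effect of an intervening variable \citep{wen2024}. Both are given by the generalized front-door formula, which allows unmeasured confounding of the exposure and the outcome but none of the mediator. \citet{bai2025} lifted this restriction with proxy variables, building on proximal causal inference \citep{miao2018,dukes2023,cui2024}.

Two other conditions take its place. Completeness says that every function of the confounder leaves a trace in a proxy, and the bridge assumption says that certain integral equations have solutions. Neither can be read from a causal diagram. Moreover, a confounder that the proxies miss can change the effect while leaving the observed law unchanged. An analyst would like to learn from the data whether a proxy is good enough, and to be given a wide interval when it is not.

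This paper shows that a change of design makes this possible. In place of a second, different proxy, one records a replicate of the first proxy and of the mediator. Under this replication assumption and an overlap bound, the bias due to an inadequate proxy is controlled by an observable covariance. Completeness and bridge functions then affect the length of a confidence interval but play no part in its validity.

\subsection{Prior works on completeness and bridge functions}

\begin{example}\emph{\textbf{(A proxy of unknown quality)}}
\citet{bai2025} study the effect of alcohol use on depression through depersonalization. Two burnout subscales serve as proxies for genetic predisposition and early trauma. Questionnaire scores take finitely many values, so they cannot be complete for a continuous confounder. They may still be adequate for the effect of interest, and one would like to find out.
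\end{example}

Completeness is not testable even when both variables involved are observed \citep{canay2013}, although in that case a restricted version is \citep{freyberger2017}. For a latent confounder, existing work on point identification exchanges one condition for another. \citet{kallus2021} avoid completeness by assuming bridge equations that hold given the confounder. The spectral approach of \citet{hu2008} and \citet{deaner2023} avoids bridge functions and assumes two complete measurements. \citet{vollmer2026} use a single proxy whose error mechanism is known and complete. All three proximal front-door strategies of \citet{guo2026} assume completeness. \citet{ghassami2023} drop it and obtain bounds, which in general remain intervals.

\subsection{Prior works on replicated measurements}

\begin{example}\emph{\textbf{(A second opinion)}}\label{ex:opinion}
Chronic pain affects mortality partly through opioid prescriptions \citep{wen2024}, which also depend on patient characteristics that the analyst does not see. Suppose that the prescribing physician is drawn at random from a pool and influences survival only through the prescription. A second physician, drawn in the same way, sees the patient and records a prescription that is not acted upon. The patient also completes a questionnaire on two separate occasions, unseen by either physician. This replicates the mediator and a proxy with no intervention on pain or on treatment.
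\end{example}

The covariance of two parallel measurements equals the variance of their true score \citep{lord1968}. \citet{leebarber2021} and \citet{johnson2024} use this fact to bound the error of a regression estimate from paired responses. \citet{vandermeulen2019} show that four replicates determine a finite mixture with linearly independent components among all finite mixtures. In panel data, a repeated treatment bounds average effects up to the share of units that never receive a given treatment level \citep{chernozhukov2013}. The closest construction to ours is that of \citet{leeweidner2021}. With observed confounders, they pair units to obtain bounds whose width is quadratic in the error of a reference propensity score.

We borrow the covariance identity and the quadratic form of these bounds. The new step is to replicate the proxy together with the mediator. The reference weight can then be a function of the \emph{unmeasured} confounder while its error remains observable, so the bounds can collapse to a point.

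\subsection{Our contribution}

All positive results assume a bounded outcome and the replication design of Assumption~\ref{asm:rep}. Those for the PIIE also assume latent overlap and, unless the mediator is finite-valued, a smooth dose-response curve.
\begin{itemize}
\item \textbf{Checkable identification:} A functional $\Delta$ of the observed law bounds the width of the identified set. If $\Delta=0$, the PIIE is identified among all latent models, complete or not. Completeness implies $\Delta=0$, with no need for bridge functions (Theorem~\ref{thm:id}).
\item \textbf{Finite-sample inference:} Given the overlap and smoothness constants, a ridge-type procedure yields an interval that is valid at every sample size. With rich kernels, it shrinks to a point whenever $\Delta=0$ (Theorem~\ref{thm:ci}). Without replicates, uniformly valid intervals can fail to shrink even if completeness and bridge functions are assumed (Proposition~\ref{prop:usual}).
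\item \textbf{Optimality:} For a binary mediator, the interval has the optimal rate at every polynomial order of bridge approximation (Theorem~\ref{thm:lower}), and both replicates are needed (Theorem~\ref{thm:both}).
\item \textbf{Effects of a replicated treatment:} If the proxy does not affect the outcome directly, the effect of fixing the mediator has a valid interval that involves no overlap or smoothness constant. Its length is $O(n^{-1/2})$ when a bridge function lies in the chosen kernel space (Theorems~\ref{thm:fixed} and \ref{thm:ci}).
\end{itemize}

\section{Causal Identification via Confounding Bridge Functions}

Let $A\in\{0,1\}$ be the exposure, $M\in\cS$ the mediator and $Y\in[0,1]$ the outcome. An unmeasured variable $U$ may affect all three, and another, $V$, may affect $A$ and $Y$. All variables take values in standard Borel spaces, and all functions are measurable. Write $\pi$ for the law of $U$, and set
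\[
e(u)=\PP(A=1\mid U=u),\qquad p_a(\cdot\mid u)=\PP(M\in\cdot\mid A=a,U=u),
\]
and $\mu(a,m,u)=\E(Y\mid A=a,M=m,U=u)$.

The PIIE is $\E(Y)-\E[Y(A,M(0))]$. Assume positivity, consistency, $M(a)\indep A\mid U$ and $Y(a,m)\indep M(a^*)\mid A=a,U$. \citet{bai2025} show that $\E[Y(A,M(0))]$ then equals the oracle front-door functional
\begin{equation}\label{eq:Psi}
\Psi=\E[(1-A)Y]+\E\Big[e(U)\int\mu(1,m,U)\,p_0(\dd m\mid U)\Big].
\end{equation}
Under their conditions for an intervening variable $A_M$, the mean $\E[Y(a_M=0)]$ is the same functional. We take $\Psi$ as the target, so that our results apply under either interpretation.

Their weighting strategy uses proxies with $Z\indep(W,M,Y)\mid U,A$ and $W\indep(A,M)\mid U$. It assumes that functions $q_0$ and $q_1$ solve
\[
\E[(1-A)q_0(Z)-A\mid W]=0,\qquad \E[Aq_1(Z,M)-(1-A)q_0(Z)\mid W,M]=0,
\]
and concludes that $\Psi=\E[(1-A)Y+AYq_1(Z,M)]$. The argument needs these equations with $U$ in place of $W$, and completeness of $W$ justifies the substitution. We will instead measure how far an equation is from holding given $U$.

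\section{Identification Methods under a Replication Design}

\subsection{Replicates and latent overlap}

We observe $O=(A,W,M,W',M',Y)$.

\begin{assumption}\emph{(Replication)}:\label{asm:rep}
(i) Given $(U,A)$, the variables $W,W',M,M'$ are mutually independent. Both $W$ and $W'$ have law $\beta_U$, which does not depend on $A$, and both $M$ and $M'$ have law $p_A(\cdot\mid U)$.
(ii) $(W',M')\indep Y\mid U,A,W,M$.
\end{assumption}

This is the proxy model of \citet{bai2025} with the particular choice $Z=(W',M')$; see Figure~\ref{fig:dag}. The replicate $M'$ is a fresh draw from the mechanism that produced $M$, as in Example~\ref{ex:opinion}. Baseline covariates are accommodated by including them in each of $U$, $W$ and $W'$. By a \emph{latent model} we mean a choice of $\pi$, $e$, $\beta$, $p_0$, $p_1$ and the law of $Y$ given $(A,M,W,U)$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=latex,thick,scale=0.8,
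 v/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 h/.style={circle,draw,fill=gray!50,minimum size=9mm,inner sep=0pt}]
\node[v] (A) at (-3.5,0) {$A$};
\node[v] (Y) at (3.5,0) {$Y$};
\node[v] (M) at (1,-1.4) {$M$};
\node[v] (Mp) at (-1.3,-1.9) {$M'$};
\node[v] (W) at (3,2.3) {$W$};
\node[v] (Wp) at (-3,2.3) {$W'$};
\node[h] (U) at (0,2.3) {$U$};
\node[h] (V) at (0,-3.7) {$V$};
\foreach \x in {A,Y,M,Mp,W,Wp} \draw[->] (U)--(\x);
\foreach \x in {Y,M,Mp} \draw[->] (A)--(\x);
\draw[->] (M)--(Y);
\draw[->] (W)--(Y);
\draw[->] (V) to[bend left=40] (A);
\draw[->] (V) to[bend right=40] (Y);
\end{tikzpicture}
\caption{A diagram compatible with Assumption~\ref{asm:rep}. The shaded variables are not observed. The pair $W,W'$ shares one mechanism, and so does the pair $M,M'$.}
\label{fig:dag}
\end{figure}

\begin{assumption}\emph{(Overlap)}:\label{asm:overlap}
Almost surely, $0<e(U)<1$ and $p_0(\cdot\mid U)\ll p_1(\cdot\mid U)$. Moreover, $\E[e(U)^2/\{1-e(U)\}]\le\Gamma<\infty$.
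\end{assumption}

Fix a map $\phi$ from $\cS$ into the unit ball of a separable Hilbert space $\cG$.

\begin{assumption}\emph{(Dose-response)}:\label{asm:dose}
$\mu(1,m,u)=\ip{b(u)}{\phi(m)}$ for a function $b$ with $\|b(u)\|\le B<\infty$.
\end{assumption}

For finite $\cS$ we always take $\phi(m)$ to be the indicator vector of $m$. Assumption~\ref{asm:dose} then holds automatically with $B=|\cS|^{1/2}$. For $\cS=[0,1]$, take $\phi(m)=2^{-1/2}(1,1_{[0,m]})\in\mathbb{R}\oplus L_2[0,1]$. The assumption then holds with $B^2=2(1+\ell^2)$ if $\mu(1,\cdot,u)$ is $\ell$-Lipschitz. No regularity in $u$ is required.

We call $W$ \emph{complete} if $h\in L_2(\pi)$ and $\E[h(U)\mid W]=0$ imply $h=0$. This is not among our assumptions, which even allow $W$ to be independent of $U$.

\subsection{Identification of the population intervention indirect effect}

Let $g(w)\in\cG$ and $q(w,m)\in\mathbb{R}$ be any bounded functions. One may think of $g$ as a working bridge function for the mediator law $p_0$, and of $q$ as one for the ratio $p_0/p_1$. Define the residual
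\[
R=(1-A)\{\phi(M)-g(W)\}+A\{g(W)-q(W,M)\phi(M)\},
\]
and let $R'$ be the same expression with $(W',M')$ in place of $(W,M)$. Set
\[
\Psi(q)=\E[(1-A)Y+AYq(W',M)],\qquad D(g,q)=\E\ip{R}{R'},\qquad \Delta=\inf_{g,q}D(g,q).
\]
All three depend only on the observed law. Proofs of all results are given in the Appendix.

\begin{theorem}\emph{(\textbf{Observable bias bound}):}\label{thm:id}
Suppose that Assumptions~\ref{asm:rep}--\ref{asm:dose} hold, and let $C=B(1+\Gamma)^{1/2}$.

(i) For all bounded $g$ and $q$, we have $D(g,q)\ge0$ and
\begin{equation}\label{eq:bias}
|\Psi-\Psi(q)|\le C\,D(g,q)^{1/2}.
\end{equation}

(ii) If $\Delta=0$, then $\Psi=\lim_k\Psi(q_k)$ along any sequence with $D(g_k,q_k)\to0$. Every latent model that has the same observed law, and satisfies Assumptions~\ref{asm:rep}--\ref{asm:dose} with some finite $\Gamma$ and $B$, has the same value of $\Psi$.

(iii) If $W$ is complete, then $\Delta=0$.
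\end{theorem}

By (i), the identified set has width at most $2C\Delta^{1/2}$. By (ii) and (iii), if the true model is complete, the observed law itself rules out every competing model with a different effect, including the incomplete ones.

The infimum defining $\Delta$ need not be attained. Let $U$ be uniform on $[-1,1]$, let $W$ equal $U$ plus standard normal noise, and let $M$ be binary with $p_0(1\mid u)$ jumping at $u=0$. The proxy is complete, so Theorem~\ref{thm:id} identifies $\Psi$. Yet $\E[g(W)\mid U=u]$ is continuous in $u$, so no $g$ reproduces $p_0$ exactly.

\subsection{Identification of the effect of fixing the mediator}

For a level $m$, let $\tau_m=\E[\mu(A,m,U)]$. This is $\E[Y(A,m)]$ under the causal conditions above. If $m$ has probability zero given $(a,u)$, we read $\mu(a,m,u)$ as $\E[Y(a,m)\mid A=a,U=u]\in[0,1]$.

Two cases are of special interest. If the unexposed always have $M=m$, then $\Psi=\tau_m$. If $A$ is constant and $M$ is regarded as the treatment, then $\tau_1-\tau_0$ is the average causal effect studied in most of the proximal literature. For $\tau_m$, one more exclusion restriction replaces Assumptions~\ref{asm:overlap} and \ref{asm:dose} and removes the square root from \eqref{eq:bias}.

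\begin{assumption}\emph{(No direct effect of the proxy)}:\label{asm:pure}
$Y\indep W\mid U,A,M$.
\end{assumption}

For bounded $q(a,w)$, let $R_m=1-I(M=m)q(A,W)$ and $R_m'=1-I(M'=m)q(A,W')$. Set
\[
\tau_m(q)=\E\big[Y I(M=m)\{q(A,W')+q(A,W)R_m'\}\big],\qquad D_m(q)=\E(R_mR_m'),
\]
and $\Delta_m=\inf_qD_m(q)$.

\begin{theorem}\emph{(\textbf{Second-order bias bound}):}\label{thm:fixed}
Suppose that Assumptions~\ref{asm:rep} and \ref{asm:pure} hold.

(i) For all bounded $q$, we have $0\le\tau_m-\tau_m(q)\le D_m(q)$. Hence $\tau_m$ is identified if $\Delta_m=0$.

(ii) If $W$ is complete and $\PP(M=m\mid U,A)>0$ almost surely, then $\Delta_m=0$.

(iii) Suppose that in the true model $U$ and $W$ are finite-valued, $M$ and $Y$ are binary, and every configuration of $(U,O)$ has positive probability. Suppose also that $u\mapsto p_a(m\mid u)$ is one-to-one for each $a$. Then $\tau_m$ is identified among all models satisfying Assumptions~\ref{asm:rep} and \ref{asm:pure} if and only if $\Delta_m=0$.
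\end{theorem}

The choice $q\equiv1$ ignores the proxy and gives the width $\PP(M\ne m,M'\ne m)$, familiar from panel data \citep{chernozhukov2013}. A function of covariates alone gives bounds of the form used by \citet{leeweidner2021}. A complete proxy closes the remaining gap.

\subsection{Both replicates are needed}

Call a latent model \emph{interior} if $M$ and $Y$ are binary and, for some $c>0$, the probabilities $e(u)$, $p_a(1\mid u)$ and $\PP(Y=1\mid a,m,w,u)$ all lie in $[c,1-c]$.

\begin{theorem}\emph{(\textbf{Minimality of the design}):}\label{thm:both}
Take an interior model satisfying Assumptions~\ref{asm:rep}--\ref{asm:dose}. In each case below, there are two models that satisfy these assumptions with the same constants, reproduce its law of the recorded variables, and differ in $\Psi$.

(i) $M'$ is not recorded. Any number of replicates of $W$ may be recorded.

(ii) $W'$ is not recorded, and $p_0(1\mid U)$ is not almost surely constant. The vector $W$ consists of $k\ge1$ proxies that are independent given $U$, with laws $\beta_{j,u}\ge c\nu_j$ for some probability measures $\nu_j$. Any number of replicates of $M$ may be recorded, and the $k$ proxies remain conditionally independent in both models.
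\end{theorem}

Part (ii) applies even when each of the $k$ proxies is complete in the true model. Thus one replicate of a proxy supplies information that no finite number of distinct proxies of this kind can replace.

\section{Finite-Sample Inference}

Let $O_1,\dots,O_n$ be independent copies of $O$, and fix $\alpha\in(0,1/2)$. An interval for $\Psi$ is \emph{honest} if its coverage is at least $1-\alpha$ under every model satisfying Assumptions~\ref{asm:rep}--\ref{asm:dose} with given $\Gamma$ and $B$. An interval for $\tau_m$ is honest if it has this coverage under every model satisfying Assumptions~\ref{asm:rep} and \ref{asm:pure}.

\subsection{Honest and adaptive confidence intervals}

Choose a feature map $\xi$ from the range of $W$ into the unit ball of a separable Hilbert space $\cH$. For a pair $\theta=(G,Q)$ of Hilbert--Schmidt operators from $\cH$ to $\cG$, put
\[
g(w)=G\xi(w),\qquad q(w,m)=\ip{\phi(m)}{Q\xi(w)},\qquad \Omega(\theta)=1+\|G\|^2+\|Q\|^2,
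\]
with Hilbert--Schmidt norms. Write $D(\theta)$ and $\Psi(\theta)$ for the resulting functionals, and $\hat D(\theta)$ and $\hat\Psi(\theta)$ for the corresponding sample averages. Define
\[
\varepsilon_n=\frac{2+2\{2\log(2/\alpha)\}^{1/2}}{n^{1/2}},\qquad
\hat\lambda=\max\Big\{0,\ \sup_\theta\frac{-\hat D(\theta)}{\Omega(\theta)}\Big\},
\]
and
\begin{equation}\label{eq:J}
\hat J=\min_\theta\big\{\hat D(\theta)+(\hat\lambda+\varepsilon_n)\Omega(\theta)\big\}.
\end{equation}
The function $\hat D+\hat\lambda\Omega$ is continuous, quadratic and nonnegative, hence convex. So \eqref{eq:J} is a ridge problem with a unique minimizer $\hat\theta$. The interval for $\Psi$ is
\[
\mathrm{CI}=\hat\Psi(\hat\theta)\pm(C+\varepsilon_n^{1/2})\hat J^{1/2}.
\]

For $\tau_m$, take $\theta=(Q_0,Q_1)\in\cH^2$, $q(a,w)=\ip{Q_a}{\xi(w)}$ and $\Omega(\theta)=1+\|Q_0\|^2+\|Q_1\|^2$. Obtain $\hat J_m$ and $\hat\theta_m$ by the same steps with $D_m$ in place of $D$, and set
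\[
\mathrm{CI}_m=\big[\hat\tau_m(\hat\theta_m)-\hat J_m,\ \hat\tau_m(\hat\theta_m)+2\hat J_m\big].
\]

The lengths of these intervals are governed by the approximation errors
\[
K(t)=\inf_\theta\{D(\theta)+t\Omega(\theta)\},\qquad K_m(t)=\inf_\theta\{D_m(\theta)+t\Omega(\theta)\}.
\]
Call a feature map \emph{rich} if its linear functionals are dense in $L_2$ of every probability law. Both choices of $\phi$ above are rich, as is the feature map of a Gaussian kernel on $\mathbb{R}^d$.

\begin{theorem}\emph{(\textbf{Coverage and length}):}\label{thm:ci}
(i) Under Assumptions~\ref{asm:rep}--\ref{asm:dose}, for every $n$,
\[
\PP(\Psi\in\mathrm{CI})\ge1-\alpha,\qquad \E|\mathrm{CI}|\le2(C+\varepsilon_n^{1/2})K(2\varepsilon_n)^{1/2}.
\]
The interval $\bar Y-\mathrm{CI}$ also covers $\E(Y)-\Psi$ with probability at least $1-\alpha$.

(ii) Under Assumptions~\ref{asm:rep} and \ref{asm:pure}, for every $n$,
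\[
\PP(\tau_m\in\mathrm{CI}_m)\ge1-\alpha,\qquad \E|\mathrm{CI}_m|\le3K_m(2\varepsilon_n).
\]

(iii) If $\xi$ and $\phi$ are rich, then $K(t)\to\Delta$ and $K_m(t)\to\Delta_m$ as $t\to0$. Hence the expected length in (i) tends to zero when $\Delta=0$, and that in (ii) does so when $\Delta_m=0$.
\end{theorem}

The proof also shows that $\hat J$ is an upper confidence bound for $\Delta$. It can therefore be reported as a measure of how inadequate the proxy may be.

Say that a model has \emph{index $s\in(0,1]$ with constant $L$} if $K(t)\le Lt^s$ for $0<t\le1$. When the target is $\tau_m$, use $K_m$ in this definition. The index is $1$ if some $\theta$ has $D(\theta)=0$, that is, if exact bridge functions lie in the kernel space. Smaller values allow them not to exist. By Theorem~\ref{thm:ci}, the expected lengths are $O(n^{-s/4})$ for $\Psi$ and $O(n^{-s/2})$ for $\tau_m$, uniformly over such models. The procedure uses neither $s$ nor $L$.

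\subsection{Lower bounds}

\begin{theorem}\emph{(\textbf{Optimal rates}):}\label{thm:lower}
Let $M$ be binary.

(i) At every interior model satisfying Assumptions~\ref{asm:rep}--\ref{asm:dose}, every honest interval for $\Psi$ has expected length at least $c'n^{-1/4}$, where $c'>0$ depends only on $c$ and $\alpha$.

(ii) Suppose that $\Gamma\ge1/2$ and that $\xi$ takes two linearly independent values. There are $L_0$ and $c'>0$, depending only on $\xi$ and $\alpha$, such that the following holds for all $n$, $s\in(0,1]$ and $L\ge L_0$. Over models of index $s$ with constant $L$, the worst-case expected length of any honest interval is at least $c'n^{-s/4}$ for $\Psi$, and at least $c'n^{-s/2}$ for $\tau_1$.
\end{theorem}

The exponent $1/4$ has the same origin as for honest confidence balls \citep{li1989}. Hidden variation of size $\delta$ in $p_0(\cdot\mid U)$ can move $\Psi$ by order $\delta$, while moving the observed law only by order $\delta^2$. Without replicates the situation is much worse, even if completeness is assumed. The argument for this follows \citet{canay2013}.

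\begin{proposition}\label{prop:usual}
Take an interior model in which $U$ has $k$ levels. Let $Z$ and $W$ be finite-valued with at least $2k$ levels each, and let $Z$, $W$ and $(A,M,Y)$ be independent given $U$. Consider an interval based on $n$ copies of $(Z,W,A,M,Y)$. Suppose that it covers $\Psi$ with probability at least $1-\alpha$ under every model satisfying the proxy, completeness, bridge and positivity assumptions of \citet{bai2025}. Then its expected length at the given model is at least $(1-2\alpha)c^3/2$ for every $n$.
\end{proposition}

\section{Comparison with \citet{bai2025} and \citet{guo2026}}

\citet{bai2025} and \citet{guo2026} identify the front-door functional within classes of complete models. Their estimators converge at the $\sqrt n$ rate at each fixed law that meets their conditions, and their design needs no replicates. Theorem~\ref{thm:id} gives uniqueness in a class that also contains the incomplete models, and Theorem~\ref{thm:ci} gives coverage uniformly over that class. Theorem~\ref{thm:lower} shows that a slower rate for the PIIE is the unavoidable cost of this guarantee.

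The burden now rests on Assumption~\ref{asm:rep}. It excludes drift between the two draws, carry-over from one to the other, and mediator-outcome confounders specific to one draw. It has testable implications, such as symmetry in $(W,W')$ and in $(M,M')$, but it cannot be fully verified. It is, however, a statement about how the data are collected, and it can be supported by design.

The constants $\Gamma$ and $B$ must be supplied by the analyst. They affect the length of the interval but not its rate or the identified value. We do not claim that \eqref{eq:bias} is sharp when $\Delta>0$, or that $\Delta=0$ is necessary for identifying the PIIE. The numerical constants in our intervals are conservative, and we have not studied their performance by simulation.

\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Proofs of identification results}

Write $Tf(u)=\int f(w)\,\beta_u(\dd w)$. When $f$ has further arguments, they are held fixed.

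\subsection{Proof of Theorem~\ref{thm:id}}

Let $\kappa(u)=\int\phi(m)\,p_0(\dd m\mid u)$. By Assumption~\ref{asm:rep}(i), $\E(R\mid U,A)=r_A(U)$, where
\[
r_0(u)=\kappa(u)-Tg(u),\qquad r_1(u)=Tg(u)-\int Tq(u,m)\phi(m)\,p_1(\dd m\mid u).
\]
Given $(U,A)$, the residuals $R$ and $R'$ are independent and identically distributed. Therefore
\begin{equation}\label{eq:D}
D(g,q)=\E\|r_A(U)\|^2\ge0.
\end{equation}

Given $(U,A,M)$, the variable $W'$ has law $\beta_U$ and is independent of $Y$. Together with Assumption~\ref{asm:dose}, this gives
\begin{align*}
\E[AYq(W',M)]&=\E\Big[e(U)\int\mu(1,m,U)\,Tq(U,m)\,p_1(\dd m\mid U)\Big]\\
&=\E\big[e(U)\ip{b(U)}{Tg(U)-r_1(U)}\big].
\end{align*}
The second term of \eqref{eq:Psi} is $\E[e(U)\ip{b(U)}{\kappa(U)}]$. Subtracting,
\[
\Psi-\Psi(q)=\E\big[e(U)\ip{b(U)}{r_0(U)+r_1(U)}\big].
\]
Let $\omega=A+(1-A)e(U)/\{1-e(U)\}$. The last display is at most $B\,\E[\omega\|r_A(U)\|]$ in absolute value, and $\E\omega^2\le1+\Gamma$. The Cauchy--Schwarz inequality and \eqref{eq:D} prove (i). Part (ii) follows by applying (i) in each model to the same sequence $(g_k,q_k)$.

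For (iii), suppose that $h\in L_2(\pi)$ is orthogonal to $Tf$ for all bounded real $f$. Then $\E[h(U)f(W)]=0$ for all such $f$, so $h=0$ by completeness. Thus these functions $Tf$ are dense in $L_2(\pi)$. Expand $\kappa$ in an orthonormal basis of $\cG$ and approximate finitely many coordinates. This gives a bounded $g$ for which $\E\|r_0(U)\|^2$ is as small as we wish.

Next, let $\rho(u,m)$ be a jointly measurable density of $p_0(\cdot\mid u)$ with respect to $p_1(\cdot\mid u)$, and let $\rho_N=\min(\rho,N)$. Then
\[
\Big\|\kappa(u)-\int\rho_N(u,m)\phi(m)\,p_1(\dd m\mid u)\Big\|\le\int(\rho-\rho_N)(u,m)\,p_1(\dd m\mid u).
\]
The right side is at most one and tends to zero almost surely, hence also in $L_2(\pi)$.

Fix a large $N$, and let $\Lambda(\dd u,\dd m)=\pi(\dd u)p_1(\dd m\mid u)$. Products $h(u)k(m)$ of bounded functions span a dense subspace of $L_2(\Lambda)$, and each of them is a limit of products $Tf(u)k(m)$. Hence some bounded $q(w,m)=\sum_jf_j(w)k_j(m)$ makes $\|Tq-\rho_N\|_{L_2(\Lambda)}$ as small as we wish. By Jensen's inequality,
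\[
\E\Big\|\int(Tq-\rho_N)(U,m)\phi(m)\,p_1(\dd m\mid U)\Big\|^2\le\|Tq-\rho_N\|^2_{L_2(\Lambda)}.
\]
The last two displays show that $r_0+r_1$ can be made small in $L_2(\pi)$, and so can $r_1$. Finally, \eqref{eq:D} gives $D\le\E\|r_0(U)\|^2+\E\|r_1(U)\|^2$. Thus $\Delta=0$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Write $p=\PP(M=m\mid U,A)$, $\mu=\mu(A,m,U)$, $\bar q=\E[q(A,W)\mid U,A]$ and $r=1-p\bar q$. As in \eqref{eq:D}, $D_m(q)=\E r^2$. By Assumptions~\ref{asm:rep} and \ref{asm:pure},
\[
\E[YI(M=m)q(A,W')\mid U,A]=\mu p\bar q,\qquad \E[YI(M=m)q(A,W)R_m'\mid U,A]=\mu p\bar q\,r.
\]
Their sum is $\mu(1-r)(1+r)$. Hence $\tau_m-\tau_m(q)=\E(\mu r^2)$, and (i) follows from $0\le\mu\le1$.

For (ii), $p\min(1/p,N)\to1$ in $L_2$ as $N\to\infty$. By the density statement in the previous proof, applied for each value of $A$, we can make $\bar q$ arbitrarily close to $\min(1/p,N)$ in $L_2$. Since $p\le1$, it follows that $\E r^2$ can be made arbitrarily small.

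For (iii), suppose that $\Delta_m>0$. Let $H$ be the span of the functions $f_w(u)=\beta_u(\{w\})$. There is an exposure level $a$ for which $p(u)=p_a(m\mid u)$ satisfies $1/p\notin H$, since otherwise some $q$ would give $r=0$. Work in the finite-dimensional space $L_2(\pi_a)$, where $\pi_a$ is the law of $U$ given $A=a$. Let $v\ne0$ be the component of $1/p$ orthogonal to $H$. For small $\epsilon>0$, define the self-adjoint operator
\[
Xf=pf+\epsilon\ip{v}{f}v .
\]
At $\epsilon=0$ its eigenvalues $p(u)$ are simple. So it has orthonormal eigenvectors $x_u$ close to $1_{\{u\}}/\pi_a(u)^{1/2}$, with eigenvalues $\tilde p(u)\in(0,1)$. Define
\[
\tilde\pi(u)=\ip{1}{x_u}^2,\qquad \tilde\beta_u(w)=\ip{f_w}{x_u}/\ip{1}{x_u}.
\]
These are positive for small $\epsilon$. They are probability vectors because $\|1\|=1$ and $\sum_wf_w=1$. Since $Xf_w=pf_w$, for $j=0,1,2$ we have
\[
\sum_u\tilde\pi(u)\tilde\beta_u(w)\tilde\beta_u(w')\tilde p(u)^j=\ip{f_w}{X^jf_{w'}}=\ip{f_w}{p^jf_{w'}}.
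\]
As $M$ is binary, the populations $(\tilde\pi,\tilde\beta,\tilde p)$ and $(\pi_a,\beta,p)$ therefore give the same law of $(W,M,W',M')$. On the other hand, the Sherman--Morrison formula gives
\[
d:=\sum_u\frac{\pi_a(u)}{p(u)}-\sum_u\frac{\tilde\pi(u)}{\tilde p(u)}=\ip{1}{1/p}-\ip{1}{X^{-1}1}=\frac{\epsilon\|v\|^4}{1+\epsilon\ip{v}{v/p}}>0.
\]

Include $A$ in the latent variable, and replace the subpopulation with $A=a$ by a mixture of three parts:
\begin{itemize}
\item With weight $1-2\eta$, use $(\pi_a,\beta,p)$ and outcome probabilities $\{\mu(a,\cdot,u)-\eta\}/(1-2\eta)$.
\item With weight $\eta$, use $(\pi_a,\beta,p)$ and outcome probability $1/2+tI(M=m)/p(u)$.
\item With weight $\eta$, use $(\tilde\pi,\tilde\beta,\tilde p)$ and outcome probability $1/2-tI(M=m)/\tilde p(u)$.
\end{itemize}
For small $\eta>0$ and small $|t|$, this is a model satisfying Assumptions~\ref{asm:rep} and \ref{asm:pure}. At $t=0$ it has the original observed law. The terms in $t$ cancel from the observed law, because the last two parts have the same law of $(W,W',M')$. But $\tau_m$ has slope $\PP(A=a)\eta d>0$ in $t$, so it is not identified. \qed

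\subsection{Proof of Theorem~\ref{thm:both}}

Write $y(a,m,w,u)=\PP(Y=1\mid a,m,w,u)$. For (i), enlarge the latent variable to $(U,S)$, where $S$ is an independent uniform sign. Keep $e$, $\beta$ and $p_1$. For $0<\delta\le c/2$, set
\begin{equation}\label{eq:alt}
\tilde p_0(1\mid u,S)=p_0(1\mid u)+\delta S,\qquad \tilde y(a,m,w,u,S)=y(a,m,w,u)+c\,a\,m\,S.
\end{equation}
All assumptions hold with the same constants. Without $M'$, the conditional law of the recorded variables in each exposure group is affine in $S$. Averaging over $S$ therefore restores the original law. By \eqref{eq:Psi}, the value of $\Psi$ increases by $c\delta\,\PP(A=1)$.

For (ii), add to the latent variable independent Bernoulli$(c)$ variables $N_1,\dots,N_k$. Draw the $j$th proxy from $\nu_j$ if $N_j=1$, and from $(\beta_{j,U}-c\nu_j)/(1-c)$ otherwise. The law of the recorded variables is unchanged.

Now modify the model on the event $N_1=\dots=N_k=1$, on which the proxies are independent of $U$. Replace $U$ by an independent pair $(U_0,U_1)$, where $U_a$ has the law of $U$ given $A=a$. Draw $A$ independently of this pair, with its original marginal law. Draw all copies of the mediator from $p_A(\cdot\mid U_A)$. For $|t|\le c$, let the outcome probability be
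\[
y(A,M,W,U_A)+tAM\{p_0(1\mid U_0)-\E p_0(1\mid U_0)\}.
\]
Among the exposed, $U_0$ is independent of $U_1$, the proxies and the mediators, so the added term averages to zero. Thus the law of the recorded variables is the original one for every $t$. The overlap bound is preserved because $x^2/(1-x)$ is convex. By \eqref{eq:Psi}, the slope of $\Psi$ in $t$ is
\[
c^k\,\PP(A=1)\operatorname{Var}\{p_0(1\mid U)\mid A=0\},
\]
which is positive. \qed

\section{Proofs of inference results}

\subsection{Proof of Theorem~\ref{thm:ci}}

\begin{lemma}\label{lem:conc}
Let $F_1,\dots,F_n$ be independent copies of a random element $F$ of a separable Hilbert space, with $\|F\|\le2$. Then $\E\|\bar F-\E F\|\le\varepsilon_n$ and $\PP(\|\bar F-\E F\|>\varepsilon_n)\le\alpha/2$.
\end{lemma}

\begin{proof}
The second moment of $\|\bar F-\E F\|$ is at most $4/n$, so its mean is at most $2n^{-1/2}$. Changing one $F_i$ changes the norm by at most $4/n$. By the bounded differences inequality \citep{mcdiarmid1989}, the norm exceeds its mean by more than $t$ with probability at most $\exp(-nt^2/8)$. Take $t=2\{2\log(2/\alpha)/n\}^{1/2}$.
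\end{proof}

For (i), abbreviate $\phi=\phi(M)$, $\phi'=\phi(M')$, $\xi=\xi(W)$ and $\xi'=\xi(W')$. Write $R=R^{(1)}+R^{(2)}+R^{(3)}$, where
\[
R^{(1)}=(1-A)\phi,\qquad R^{(2)}=(2A-1)G\xi,\qquad R^{(3)}=-A\ip{\phi}{Q\xi}\phi,
\]
and split $R'$ in the same way. The inner product of the $j$th term of $R$ with the $k$th term of $R'$ equals $\ip{\Theta_{jk}}{F_{jk}}$, where
\[
\begin{array}{c|c|l}
(j,k)&\Theta_{jk}&F_{jk}\\ \hline
(1,1)&1&(1-A)\ip{\phi}{\phi'}\\
(1,2)&G&-(1-A)\,\phi\otimes\xi'\\
(2,2)&G^*G&\xi\otimes\xi'\\
(2,3)&G\otimes Q&-A\,(\phi'\otimes\xi)\otimes(\phi'\otimes\xi')\\
(3,3)&Q\otimes Q&A\ip{\phi}{\phi'}\,(\phi\otimes\xi)\otimes(\phi'\otimes\xi').
\end{array}
\]
The entries $(2,1)$ and $(3,2)$ are obtained by exchanging primed and unprimed variables, and $(1,3)$ and $(3,1)$ vanish. Taking direct sums gives $\ip{R}{R'}=\ip{\Theta}{F}$, where $\Theta$ depends only on $\theta$ and $F$ only on $O$.

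With $(t_1,t_2,t_3)=(1,\|G\|,\|Q\|)$, we have $\|\Theta_{jk}\|\le t_jt_k$, so $\|\Theta\|\le\Omega(\theta)$. For each value of $A$, at most four of the $F_{jk}$ are nonzero, and each has norm at most one. So $\|F\|\le2$. Writing $\zeta=\|\bar F-\E F\|$, we obtain
\begin{equation}\label{eq:unif}
|\hat D(\theta)-D(\theta)|\le\zeta\,\Omega(\theta)\quad\text{for all }\theta.
\end{equation}
Three facts follow.
\begin{itemize}
\item[(a)] Since $\hat D+\hat\lambda\Omega\ge0$, we always have $\varepsilon_n\Omega(\hat\theta)\le\hat J$.
\item[(b)] If $\zeta\le\varepsilon_n$, then $D(\hat\theta)\le\hat J$, by \eqref{eq:unif} and $\hat\lambda\ge0$.
\item[(c)] Since $D\ge0$, \eqref{eq:unif} gives $\hat\lambda\le\zeta$. Evaluating the objective in \eqref{eq:J} at a fixed $\theta$ and using Lemma~\ref{lem:conc} gives $\E\hat J\le D(\theta)+2\varepsilon_n\Omega(\theta)$. Hence $\E\hat J\le K(2\varepsilon_n)$.
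\end{itemize}

The summand of $\hat\Psi(\theta)$ is the inner product of $(1,Q)$ with $((1-A)Y,\ AY\phi\otimes\xi')$, a vector of norm at most one. By Lemma~\ref{lem:conc}, with probability at least $1-\alpha$, we have both $\zeta\le\varepsilon_n$ and $|\hat\Psi(\theta)-\Psi(\theta)|\le\varepsilon_n\Omega(\theta)^{1/2}$ for all $\theta$. On this event, \eqref{eq:bias}, (a) and (b) give
\[
|\hat\Psi(\hat\theta)-\Psi|\le C\,D(\hat\theta)^{1/2}+\varepsilon_n\Omega(\hat\theta)^{1/2}\le(C+\varepsilon_n^{1/2})\hat J^{1/2}.
\]
This proves coverage. For $\E(Y)-\Psi$, repeat the argument with the vector $AY(1,-\phi\otimes\xi')$, whose norm is at most $\sqrt2$. The length bound follows from (c) and Jensen's inequality.

For (ii), work in $\mathbb{R}\oplus\cH\oplus\cH$. Let $v=(1,Q_0,Q_1)$, $o=(1,0,0)$ and $z=(0,(1-A)\xi,A\xi)$, and define $z'$ from $\xi'$ likewise. The summands of $\hat D_m$ and $\hat\tau_m$ are the inner products of $v\otimes v$ with
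\[
\{o-I(M=m)z\}\otimes\{o-I(M'=m)z'\}
\]
and
\[
YI(M=m)\{o\otimes z'+z\otimes o-I(M'=m)\,z\otimes z'\},
\]
respectively. Both have norm at most $2$, because $o$ is orthogonal to $z$ and $z'$. Also, $\|v\otimes v\|=\Omega(\theta)$. So (a)--(c) hold for $D_m$. With probability at least $1-\alpha$, we have $D_m(\hat\theta_m)\le\hat J_m$ and
\[
|\hat\tau_m(\hat\theta_m)-\tau_m(\hat\theta_m)|\le\varepsilon_n\Omega(\hat\theta_m)\le\hat J_m.
\]
Theorem~\ref{thm:fixed}(i) now gives coverage, and (c) gives the length bound.

For (iii), $K(t)$ decreases to $\inf_\theta D(\theta)$ as $t\to0$. By \eqref{eq:D}, $D^{1/2}$ is the $L_2$ norm of a conditional expectation of $R$. It is therefore continuous in $g(W)$ and $q(W,M)$ with respect to $L_2$ norms. By richness, the functions $G\xi(w)$ approximate every bounded $g$ in $L_2$. The functions $\ip{\phi(m)}{Q\xi(w)}$ approximate every product $f(w)k(m)$ of bounded functions, one factor at a time, and hence every bounded $q$. Thus $\inf_\theta D(\theta)=\Delta$. The argument for $K_m$ is the same. \qed

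\subsection{Proof of Theorem~\ref{thm:lower}}

We use the standard two-point argument. Let $\gamma=\log\{1+(1-2\alpha)^2\}$.

\begin{lemma}\label{lem:two}
Suppose that two admissible models have targets that differ by $d>0$, and observed laws $P$ and $\tilde P$ with $\chi^2(\tilde P,P)\le\gamma/n$. Then every honest interval has expected length at least $(1-2\alpha)d/2$ under $P$.
\end{lemma}

\begin{proof}
The $\chi^2$ divergence between the $n$-fold products is at most $\exp(\gamma)-1=(1-2\alpha)^2$. Their total variation distance is therefore at most $(1-2\alpha)/2$. Under $P$, the interval contains both targets with probability at least $1-2\alpha-(1-2\alpha)/2$.
\end{proof}

\noindent\textbf{Part (i).} Compare the given model with \eqref{eq:alt}. Condition on $(U,A,W,W')$ and average over $S$. The law of the remaining variables is unchanged if $A=1$. If $A=0$, each of the four probabilities for $(M,M')$ changes by $\pm\delta^2$ from a value of at least $c^2$, and the conditional law of $Y$ is unchanged. Discarding $U$ cannot increase the divergence, so $\chi^2\le4\delta^4/c^2$. The targets differ by at least $c^2\delta$. Apply Lemma~\ref{lem:two} with $\delta=\min\{c/2,(c^2\gamma/4)^{1/4}\}\,n^{-1/4}$.

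\medskip
\noindent\textbf{Part (ii): the baseline models.} Label as $w=\pm1$ two points at which $\xi$ takes linearly independent values. There is a constant $c_1$, depending only on $\xi$, with the following property. Any working functions on these two points whose entries are bounded by $x\ge1$ are represented by some $\theta$ with $\Omega(\theta)\le c_1x^2$. Put
\[
\sigma=\{\gamma/(200n)\}^{1/4}\le1/2,\qquad \delta=\sigma^s/8.
\]
Let $S$ and $S'$ be independent uniform signs. All the models below have $e=1/2$. In the two baseline models, $U=S$, $\E(W\mid U)=\sigma S$, and $Y$ is an independent fair coin.

For $\Psi$, take $p_0(1\mid U)=1/2+\delta S$ and $p_1(1\mid U)=1/2$. The choice $g=(1/2,1/2)$ and $q=1$ gives $D=\delta^2$. The choice $g_m(w)=1/2+(2m-1)\delta w/\sigma$ and $q(w,m)=2g_m(w)$ gives $D=0$.

For $\tau_1$, take $p_0(1\mid U)=p_1(1\mid U)=1/2+\delta S$. The choice $q=2$ gives $D_1=4\delta^2$. The choice $q(a,w)=(1/2-\delta w/\sigma)/(1/4-\delta^2)$ gives $D_1=0$.

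In both cases, the first choice is bounded by $2$ and the second by $3\sigma^{s-1}$. For $t\le1$, the approximation error is therefore at most
\[
\min\{\sigma^{2s}+4c_1t,\ 9c_1t\sigma^{2s-2}\}\le(1+9c_1)t^s,
\]
where we use the first term if $t\ge\sigma^2$ and the second otherwise. So both baseline models have index $s$ with constant $L_0=1+9c_1$.

We express observed laws by their densities relative to the uniform law on the $64$ cells. Both baseline densities are at least $(1-\sigma)^2(1-2\delta)^2>1/8$. An alternative whose density differs by at most $5\sigma^2$ then has $\chi^2\le200\sigma^4=\gamma/n$. Below, $\dot m=2m-1$, $\dot m'=2m'-1$ and $\dot y=2y-1$.

\medskip
\noindent\textbf{The alternative for $\Psi$.} Let $U=(S,S')$ and keep $p_0$ and $p_1$. Set
\[
\E(W\mid U)=\sigma(S+S'),\qquad \PP(Y=1\mid A,M,W,U)=1/2+AM(S-S')/8.
\]
Then $\Psi$ increases by $\delta/16$. Averaging $\{1+w\sigma(S+S')\}\{1+w'\sigma(S+S')\}$ over $S'$ gives $(1+w\sigma S)(1+w'\sigma S)+ww'\sigma^2$. So for $A=0$ the density changes by $ww'\sigma^2(1+4\delta^2\dot m\dot m')$. For $A=1$, the new outcome term contributes nothing, because $S-S'$ has mean zero and $(S-S')(S+S')=0$. There the density changes by $ww'\sigma^2$. Lemma~\ref{lem:two} gives a lower bound of order $\delta$, that is, $n^{-s/4}$.

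\medskip
\noindent\textbf{The alternative for $\tau_1$.} Let $U=(S,S')$ and $\varrho=S(1+S'/2)^{1/2}$. In both exposure groups, set
\[
\E(W\mid U)=\sigma/\varrho,\qquad \PP(M=1\mid A,U)=p:=1/2+\delta\varrho,
\]
and $\PP(Y=1\mid A,M,W,U)=1/2+MS'/(8p)$. These are valid probabilities because $|\sigma/\varrho|<1$ and $p>1/4$. The observed density is
\[
\E\big[(1+w\sigma/\varrho)(1+w'\sigma/\varrho)(1+2\delta\dot m'\varrho)(1+2\delta\dot m\varrho+m\dot yS'/2)\big].
\]
The baseline density is the same expression with $\varrho$ replaced by $S$ and the term in $S'$ deleted.

Odd powers of $\varrho$ have mean zero given $S'$. Moreover, $\E\varrho^2=1$ and $\E S'=0$. Hence the two densities agree except in the coefficient of $ww'\sigma^2$, which lies in $[0,5]$ for both. Finally, $\E(1/p\mid S')=2/(1-4\delta^2\varrho^2)$, so $\tau_1$ increases by
\[
\E\frac{S'}{8p}=\frac18\Big(\frac1{1-6\delta^2}-\frac1{1-2\delta^2}\Big)\ge\frac{\delta^2}{2}.
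\]
Lemma~\ref{lem:two} gives a lower bound of order $\delta^2$, that is, $n^{-s/2}$. The constants can be taken free of $s$ because $(\gamma/200)^s\ge\gamma/200$. \qed

\subsection{Proof of Proposition~\ref{prop:usual}}

Apply \eqref{eq:alt} with $\delta=c/2$. The resulting model has $2k$ latent classes and the same law of $(Z,W,A,M,Y)$. Its value of $\Psi$ differs from the original by at least $c^3/2$.

In each of the two models, perturb the conditional laws of $Z$ and of $W$ by an arbitrarily small amount, so that they are positive and linearly independent across latent classes. This is possible because each proxy has at least $2k$ levels, and it does not change $\Psi$. Both proxies are now complete. They remain so given $A$ or $(A,M)$, since all probabilities are positive.

Every function of the latent class is now the conditional mean of a function of $W$, and also of a function of $Z$. Hence the four bridge equations of \citet{bai2025} can be solved given the latent class, and iterated expectations give their observed versions. The perturbed models thus satisfy all the stated assumptions, so the interval has the required coverage under them.

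The sample space is finite, so coverage passes to the limit as the perturbation vanishes. Under the original law, the interval therefore contains both values of $\Psi$ with probability at least $1-2\alpha$. \qed

\end{document}
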